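# A short proof of the eigenvalue bounds for a class of weighted least squares preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baryamureeba, Steihaug and Zhang precondition $AGA^T$ by a low rank correction of $AHA^T$, where $A$ has full row rank and $G,H$ are positive definite and diagonal. We prove their main eigenvalue bound by a weighted mean, and we derive their other valid eigenvalue bounds for this preconditioner from one dimension count. One further upper bound in their April 1999 report is false. We correct it and determine exactly which weights and index sets make it true for every $A$.

**Key Words.** Weighted linear least squares, Preconditioners, Low rank corrections, Eigenvalue bounds, Interlacing.

## 1 Introduction

In this paper, we give a short proof of the spectral theory in the report of Baryamureeba, Steihaug and Zhang [2]. Its main result, Theorem 3.1, confines the eigenvalues of the preconditioned matrix to an interval read off from the weights. Together with Theorem 3.3 of [2], it gives a two-sided estimate of the condition number. We prove both theorems and the estimate at full strength, along with the lower bound in Theorem 3.2 of [2]. The upper bound in that theorem is false as stated.

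The proofs in [2] rest on three lemmas. They use matrix square roots, singular value decompositions, Weyl's inequality and repeated rank-one interlacing. Here the main theorem needs no lemma, and the other two follow by substitution in a single short lemma. The arguments we use are classical and are credited in Section 3.1. The simplification lies in reducing the whole theory to them.

The paper is arranged as follows. Section 2 recalls the problem. Section 3 defines the preconditioner, proves the bounds and corrects the false one. Section 4 gives a counterexample in exact arithmetic.

We use the following notation. The matrix $A\in\Re^{m\times n}$ always has rank $m$, and $A_j$ is its $j$-th column. A *weight* is an $n\times n$ positive definite diagonal matrix. For weights, $U\le V$ means that $U_{jj}\le V_{jj}$ for all $j$. The eigenvalues of an $m\times m$ matrix $X$ with positive spectrum are $\lambda_1(X)\le\cdots\le\lambda_m(X)$, and $\kappa(X)=\lambda_m(X)/\lambda_1(X)$.

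## 2 The Problem

For a weight $G$, the minimizer of $(A^Ty-h)^TG(A^Ty-h)$ solves

$$AGA^Ty=AGh. \tag{1}$$

An interior-point method for linear programming produces many such systems with the same $A$. Suppose that $AHA^T$ has been factorized for an earlier weight $H$. The aim is to reuse that factorization in a preconditioner for (1).

For any weight $W$, put

$$\theta_i(W)=\lambda_i\big((AWA^T)^{-1}AGA^T\big),\qquad 
\rho_W(y)=\frac{y^TAGA^Ty}{y^TAWA^Ty}=\frac{\sum_j G_{jj}(A_j^Ty)^2}{\sum_j W_{jj}(A_j^Ty)^2}\quad(y\ne0).$$

We need only one outside fact, the simultaneous diagonalization of two symmetric positive definite matrices [7, Section 7.6]. It says that the $\theta_i(W)$ are positive and that $\Re^m$ has a basis $y_1,\dots,y_m$ with

$$AGA^Ty_i=\theta_i(W)\,AWA^Ty_i,\qquad y_i^TAWA^Ty_k=\delta_{ik}.$$

We call this an eigenbasis for $W$. It follows that

$$\rho_W\Big(\sum_i c_iy_i\Big)=\frac{\sum_i\theta_i(W)\,c_i^2}{\sum_i c_i^2}\qquad(c\neq0). \tag{2}$$

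## 3 The Class of Preconditioners

### 3.1 The Preconditioner

Given weights $G,H$ and a set $\mathcal Q\subseteq\{1,\dots,n\}$, define the weight $K$ by

$$K_{jj}=\begin{cases}G_{jj}&\text{if } j\in\mathcal Q,\\ H_{jj}&\text{otherwise.}\end{cases} \tag{3}$$

The preconditioner of [2] is $AKA^T$. It differs from $AHA^T$ by a matrix of rank at most $|\mathcal Q|$. In [2], indices with $G_{jj}=H_{jj}$ are excluded from $\mathcal Q$, but we allow them. Write

$$r_j=G_{jj}/H_{jj},\qquad \mu_i=\theta_i(H),\qquad \nu_i=\theta_i(K).$$

Thus $\mu_i$ and $\nu_i$ are the eigenvalues of the preconditioned matrix before and after the correction.

Bellavia, De Simone, di Serafino and Morini [4] adapt this construction to quadratic programming, and quote the underlying eigenvalue lemma without reproving it. Bounding a quotient of sums by the quotients of its terms is a standard device. It appears in Wathen's element-by-element estimates [9] and in the splitting lemma of support theory [5]. Ladecký, Pultarová and Zeman [8] combine it with the Courant–Fischer theorem to bound individual eigenvalues; see also [6, Lemma 2.3]. Our proof of Theorem 3.1 is this same device, applied directly to an eigenvector so that no variational principle is needed.

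Lemma 3.1 below is a form of Weyl's monotonicity and rank inequalities, and its proof is the usual intersection of subspaces [7, Section 4.3]. Avron, Ng and Toledo [1] give a related spectral analysis of least squares preconditioners under low rank changes.

### 3.2 Properties of the Preconditioner

Theorems 3.1–3.3 and Corollary 3.1 are numbered as in [2]. We begin with the main theorem.

**Theorem 3.1** *Let $G,H$ be weights, let $K$ be given by (3), and let $\ell$ and $u$ be the least and greatest elements of $\{1\}\cup\{r_j: j\notin\mathcal Q\}$. Then every eigenvalue of $(AKA^T)^{-1}AGA^T$ lies in $[\ell,u]$.*

**Proof:** Let $AGA^Ty=\nu\,AKA^Ty$ with $y\ne0$, possibly complex. Then $x=A^Ty\neq0$, and multiplication by $y^*$ gives

$$\nu=\frac{\sum_jG_{jj}|x_j|^2}{\sum_jK_{jj}|x_j|^2}.$$

This is a weighted mean of the numbers $G_{jj}/K_{jj}$, which equal $1$ for $j\in\mathcal Q$ and $r_j$ otherwise. ∎

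**Corollary 3.1** *Let $\gamma_1\le\cdots\le\gamma_n$ be the ratios $r_j$ in sorted order. Let $\mathcal Q$ consist of the indices of the last $q_1$ and the first $q_2$ of them, where $q_1+q_2<n$. Then, for all $i$,*

$$\min\{1,\gamma_{q_2+1}\}\le\nu_i\le\max\{1,\gamma_{n-q_1}\}.$$

**Proof:** The ratios with $j\notin\mathcal Q$ are $\gamma_{q_2+1},\dots,\gamma_{n-q_1}$. ∎

The remaining bounds compare $\nu_i$ with $\mu_i$. All of them come from the next lemma.

**Lemma 3.1** *Let $U,V$ be weights with $U_{jj}\le V_{jj}$ for all but at most $p$ indices $j$. Then*

$$\theta_i(V)\le\theta_{i+p}(U),\qquad 1\le i\le m-p.$$

**Proof:** Take the span of the first $i+p$ vectors of an eigenbasis for $U$, and the span of the last $m-i+1$ vectors of an eigenbasis for $V$. These subspaces of $\Re^m$ meet in dimension at least $p+1$. Hence they share a vector $y\ne0$ with $A_j^Ty=0$ at every exceptional index $j$. For this $y$,

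$$\theta_i(V)\le\rho_V(y)\le\rho_U(y)\le\theta_{i+p}(U).$$

The outer inequalities follow from (2), and the middle one from comparing the denominators term by term. ∎

We apply the lemma to $K$ and to combinations of $H$ and $G$. If $\alpha,\beta\ge0$ are not both zero, then

$$\theta_i(\alpha H+\beta G)=\frac{\mu_i}{\alpha+\beta\mu_i}. \tag{4}$$

Indeed, an eigenbasis for $H$ satisfies $A(\alpha H+\beta G)A^Ty_i=(\alpha/\mu_i+\beta)AGA^Ty_i$, and $s/(\alpha+\beta s)$ is nondecreasing for $s>0$.

The first application gives the lower bound in Theorem 3.2 of [2], in the indexed form (21) of that report.

**Theorem 3.2** *For all weights $G,H$, every $\mathcal Q$ and every $i$,*

$$\nu_i\ge\frac{\mu_i}{1+\mu_i}\ge\frac{\mu_1}{1+\mu_1}.$$

**Proof:** Since $K\le H+G$, use Lemma 3.1 with $p=0$ and (4) with $\alpha=\beta=1$. ∎

The second application limits what a correction of low rank can achieve.

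**Theorem 3.3** *Let $G,H$ be weights. Suppose that $\mathcal Q$ has $q_1$ indices with $r_j>1$ and $q_2$ indices with $r_j<1$. Then*

$$\mu_i\le\nu_{i+q_1}\quad(1\le i\le m-q_1),\qquad \nu_i\le\mu_{i+q_2}\quad(1\le i\le m-q_2).$$

*In particular, if $q_1+q_2<m$, then $\nu_m\ge\mu_{m-q_1}$ and $\nu_1\le\mu_{q_2+1}$.*

**Proof:** The inequality $K_{jj}\le H_{jj}$ fails at $q_1$ indices, and $H_{jj}\le K_{jj}$ fails at $q_2$ indices. Apply Lemma 3.1 to each. ∎

Now choose $\mathcal Q$ as in Corollary 3.1, and assume that $q_1+q_2<m$ and $\gamma_{q_2+1}<1<\gamma_{n-q_1}$. The $q_1$ largest ratios then exceed $1$ and the $q_2$ smallest are below $1$, so $q_1,q_2$ are also the counts in Theorem 3.3. Dividing the bounds on $\nu_m$ by those on $\nu_1$ gives

$$\frac{\mu_{m-q_1}}{\mu_{q_2+1}}\le\kappa\big((AKA^T)^{-1}AGA^T\big)\le\frac{\gamma_{n-q_1}}{\gamma_{q_2+1}}. \tag{5}$$

This is the concluding estimate (23) of [2].

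### 3.3 Correcting the Upper Bound

Theorem 3.2 of [2] also asserts that, for every $\mathcal Q$,

$$\nu_m\le\mu_m+1. \tag{6}$$

This can fail. The next theorem, which is not needed for Section 3.2, replaces (6) and says when it holds.

**Theorem 3.4** *Fix weights $G,H$ and a set $\mathcal Q$. Let $u$ be as in Theorem 3.1, and let $a$ be the least element of $\{1\}\cup\{r_j:j\in\mathcal Q\}$.*

*(i) If $a=1$, then $\nu_i\le\mu_i$ for all $i$. If $a<1$, then $\nu_i\le\varphi(\mu_i)$ for all $i$, where*

$$\varphi(s)=\frac{(u-a)s}{a(u-1)+(1-a)s}.$$

*(ii) Inequality (6) holds for every full row rank matrix $A$ with $n$ columns, with any number of rows, if and only if*

$$(1-a)(u-1)\le4a. \tag{7}$$

**Proof:** If $a=1$, then $H\le K$, so Lemma 3.1 gives $\nu_i\le\mu_i$. Both (6) and (7) hold in this case.

Assume that $a<1$, and define the weight

$$W=\frac{a(u-1)H+(1-a)G}{u-a}.$$

Then

$$(u-a)(K_{jj}-W_{jj})=\begin{cases}(u-1)(G_{jj}-aH_{jj})&\text{if } j\in\mathcal Q,\\ (1-a)(uH_{jj}-G_{jj})&\text{otherwise.}\end{cases} \tag{8}$$

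Both expressions are nonnegative, so $W\le K$. Lemma 3.1 and (4) give $\nu_i\le\theta_i(W)=\varphi(\mu_i)$, which proves (i).

For (ii), put $s_0=(u-1)/2$. Expansion shows that, for $s>0$,

$$s+1-\varphi(s)=\frac{(1-a)(s-s_0)^2+\tfrac14(u-1)\big[4a-(1-a)(u-1)\big]}{a(u-1)+(1-a)s}. \tag{9}$$

Under (7) this is nonnegative, and (6) follows from (i).

Suppose that (7) fails. Then $u-1>4a$, so $u>1$ and $a<s_0<u$. Choose $j\in\mathcal Q$ with $r_j=a$ and $k\notin\mathcal Q$ with $r_k=u$. Let $A$ be a single row supported on $\{j,k\}$. Then $\mu_1$ is the mean of $a$ and $u$ with weights $H_{jj}A_j^2$ and $H_{kk}A_k^2$, so the two entries can be chosen to make $\mu_1=s_0$. By (8), $K$ and $W$ agree at $j$ and $k$, and hence $AKA^T=AWA^T$. Therefore $\nu_1=\varphi(s_0)$, which exceeds $s_0+1$ by (9). ∎

## 4 A Numerical Example

For $t>1$, let

$$A=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\qquad G=\operatorname{diag}(1,t,1),\qquad H=\operatorname{diag}(t,1,1).$$

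Then $AGA^T=AHA^T=\operatorname{diag}(1+t,1)$, so $\mu_1=\mu_2=1$. Table 1 shows the effect of correcting the smallest or the largest ratio. Both choices have the form in Corollary 3.1, with $|\mathcal Q|<m$.

| $\mathcal Q$ | $K$ | $AKA^T$ | $\nu_1$ | $\nu_2$ |
|---|---|---|---|---|
| $\{1\}$ | $I$ | $\operatorname{diag}(2,1)$ | $1$ | $(1+t)/2$ |
| $\{2\}$ | $\operatorname{diag}(t,t,1)$ | $\operatorname{diag}(2t,1)$ | $(1+t)/(2t)$ | $1$ |

Table 1: Eigenvalues after a rank-one correction.

In the first row, (6) fails for every $t>3$. Since $\nu_2$ is unbounded in $t$, no function of the $\mu_i$ alone can bound $\nu_m$ from above. Here $a=1/t$ and $u=t$, so $\nu_2=\varphi(1)$ and the bound in Theorem 3.4(i) is attained. In the second row, $\nu_1$ tends to $1/2$ as $t\to\infty$, which is the lower bound in Theorem 3.2.

The first row also locates the error. Lemma 3.2 of [2] bounds the eigenvalues of $[(AKA^T)^{-1}-(AHA^T)^{-1}]AGA^T$ by those of $(K^{-1}-H^{-1})G$. For $t=5$, the largest eigenvalues of these two matrices are $2$ and $4/5$, respectively. The proof of that lemma replaces $(V_1^T\hat KV_1)^{-1}$ by $V_1^T\hat K^{-1}V_1$, where $V_1$ is rectangular with orthonormal columns. These matrices are different in general.

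## 5 Final Remarks

Lemma 3.1 turns each comparison between diagonal weights into an eigenvalue bound. It also contains Theorem 3.1, by (4) and $G/u\le K\le G/\ell$. The rule in [2] for choosing $\mathcal Q$ rests on Corollary 3.1 and (5), so it is unaffected by the failure of (6). The example does show that correcting a small ratio while leaving a large one can spoil even an exact preconditioner.

Our statements about the error concern the report dated April 30, 1999. We have not seen the full text of its revision [3], and the error may have been noticed there.
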